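# Asymptotic equivalence for curve estimation with an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric regression with uniform design on $[0,1]$ and independent errors, when both the curve $g$ and the error density $f$ are unknown. Let $g$ be centred and Hölder of order $\beta>1/2$. Let $f$ have exponentially bounded tails, and let $\log f$ be locally Hölder of order $s>1$, with polynomially growing norms. If $\beta(s-1)>3/4$, the data are asymptotically equivalent, in Le Cam's sense and jointly in $(g,f)$, to a sample of true errors together with an observation of $g$ in Gaussian white noise at the estimated Fisher information. Knowing $f$ then does not lower the asymptotic minimax risk for $g$ under any bounded loss. The constant $3/4$ is sharp: below it, if the radius of the density class is large enough, the data are not asymptotically equivalent to any experiment whose likelihood is a function of $g$ times a function of $f$. A one-sided result needs no condition on the error distribution. For $\beta>1/2$, a single randomized transformation turns the data into white noise, up to a vanishing total variation error, and asymptotically retains the full Fisher information of every fixed error distribution.

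*Key words and phrases:* Adaptive estimation; asymptotic equivalence; Fisher information; Gaussian white noise; nonparametric regression.

## 1 Introduction

Suppose that $(X_i,Y_i)$, $i=1,\dots,n$, are independent observations from

$$Y=g(X)+\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $X$ and has density $f$. Write $\tau(f)=\int\dot f^2/f$ for the Fisher information. A statistician who knew $f$ would use the likelihood, and would expect to estimate $g$ as well as under normal errors of variance $1/\tau(f)$. We ask whether, and in how strong a sense, this remains possible when $f$ is unknown.

For finite-dimensional parameters the answer is the theory of adaptation (Stein, 1956; Stone, 1975; Bickel, 1982). For curves there are two lines of work. The first treats one estimator and one criterion at a time. Linton and Xiao (2007) match the pointwise limit distribution of the local likelihood estimator. Young, Shah and Samworth (2026) allow the error distribution to depend on $X$ and come within a constant factor of the minimax risk. Efromovich (2005) treats the reverse problem of estimating $f$ without knowing $g$. Our starting point is the paper *Maximum likelihood curve estimation*, cited below as MLCE. It alternates between a kernel estimate of $f$ and a local likelihood estimate of $g$, and calls the result optimal because its smooth linear functionals are efficient. Results of this kind leave open whether knowledge of $f$ would help under some other criterion.

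The second line treats all bounded losses at once, through Le Cam's distance between experiments. Regression is asymptotically equivalent to Gaussian white noise for normal errors (Brown and Low, 1996; Brown et al., 2002) and for a known regular error density (Grama and Nussbaum, 2002). A known density with jumps at its endpoints gives a Poisson limit (Meister and Reiß, 2013). Carter (2007) allows normal errors of unknown variance. Cai and Zhou (2009) allow an unknown symmetric density, but they first reduce the data to local medians, which in general loses Fisher information. To our knowledge, there is no equivalence theorem for the full data when $f$ is itself an infinite-dimensional parameter.

We prove such a theorem for uniform design, curves of smoothness $\beta>1/2$, and light-tailed densities whose logarithm has smoothness $s$. When $\beta(s-1)>3/4$, model (1.1) separates into a white noise model for $g$ and a directly observed sample from $f$. When $\beta(s-1)<3/4$ and the density class has a large enough radius, no separation of the likelihood is possible, Gaussian or otherwise. We also show that the data can be converted into white noise with asymptotically full information for every fixed error distribution, without smoothness, symmetry or moments.

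Section 2 describes the transformation, and Section 3 states the three theorems. Section 4 draws their consequences for optimal curve estimation, and Section 5 gives examples. The conditions and proofs are in the appendices.

## 2 Estimation

Let $X$ be uniform on $[0,1]$. We identify the model by $\int g=0$ and leave the location of $f$ free. For $v>0$, let $Z[v]$ denote the observation

$$dZ(x)=g(x)\,dx+v^{-1/2}\,dW(x),\qquad 0\le x\le1,$$

where $W$ is a Brownian motion. When $v$ is a function of other data, $W$ is independent of those data.

Let $\mathcal E_n$ be the regression experiment (1.1). We compare it with the experiment $\mathcal W_n$ in which one observes

$$\varepsilon_1,\dots,\varepsilon_n\ \text{ i.i.d. with density } f,\qquad\text{and}\qquad Z[n\widehat\tau]. \tag{2.1}$$

Here $\widehat\tau=\widehat\tau(\varepsilon_1,\dots,\varepsilon_n)>0$ is any estimator such that

$$n^{1/(4\beta+2)}\{\widehat\tau-\tau(f)\}\to0\quad\text{in probability, uniformly in } f. \tag{2.2}$$

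As in Carter (2007), the noise level is a statistic, because a path of $Z[n\tau(f)]$ would reveal $\tau(f)$ exactly.

Let $\widehat g$ and $\widehat\psi$ be pilot estimates of $g$ and of the score $\psi=-\dot f/f$, with $\int\widehat g=0$. Put $\theta=g-\widehat g$. For a new observation, the covariate $X$ and the residual $R=Y-\widehat g(X)$ have joint density

$$f\{r-\theta(x)\}\approx f(r)\,\{1+\theta(x)\widehat\psi(r)\}. \tag{2.3}$$

We read the right side as a model for the covariate given the residual. The residual has density $f$, whatever $g$ is. Given the residual, the covariate has a density that involves $\theta$ and a known weight, but not $f$. This suggests the following algorithm.

- **Step 0.** Compute $\widehat g$ and $\widehat\psi$ from half of the data.
- **Step 1.** On the other half, compute the residuals $R_i$, the weights $a_i=\widehat\psi(R_i)$ and $v=\sum a_i^2$. Report the $R_i$ as the errors.
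- **Step 2.** Visit the dyadic intervals $I$ of length at least $n^{-2}$, longest first. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere. Convert $\sum a_ih_I(X_i)$ into a variable $N_I$, using a coupling under which $N_I$ would be standard normal if $\theta=0$.
- **Step 3.** Take the $v^{-1/2}N_I$ as Haar coefficients, draw the remaining coefficients from $N(0,1/v)$, and add $\widehat g$.
- **Step 4.** Adjust the noise level. Then compute new pilots from the output, transform the first half in the same way, and merge the two results.

**Remark 1.** The leading error in (2.3) is $\theta(\psi-\widehat\psi)$. Its two factors can be made of order $n^{-\beta/(2\beta+1)}$ and $n^{-(s-1)/(2s+1)}$. The product of these rates is $o(n^{-1/2})$ exactly when $\beta(s-1)>3/4$. Theorem 2 shows that no other construction can lower this threshold.

**Remark 2.** The dyadic scheme goes back to Komlós, Major and Tusnády (1975), and was used for density estimation by Brown et al. (2004). Coupling likelihoods and exchanging two halves of the sample are devices of Nussbaum (1996). The adjustment of the noise level is close in spirit to Low and Zhou (2007). What removes $f$ from the problem here is the conditioning on residuals in (2.3). The algorithm is a tool for comparing experiments, and we make no claim about small samples.

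## 3 Large sample properties

Conditions 1–3 are stated in Appendix A. They require that $X$ be uniform and independent of $\varepsilon$, that $g$ lie in a centred Hölder ball $\mathcal G$ of order $\beta$, and that $f$ lie in a class $\mathcal F$ of radius $\Lambda$. The densities in $\mathcal F$ have exponentially bounded tails and logarithms of smoothness $s>1$.

For two experiments with the same parameter set, Le Cam's distance $\Delta$ is the infimum of all $\epsilon$ such that each experiment can be mapped to the other by a parameter-free Markov kernel, with total variation error at most $\epsilon$ at every parameter value. All sample spaces are standard Borel.

**Theorem 1** *Assume Conditions 1–3, with $\beta>1/2$ and $\beta(s-1)>3/4$. Then an estimator satisfying (2.2) on $\mathcal F$ exists. For any nonempty sets $\mathcal F_n\subset\mathcal F$ and any estimator satisfying (2.2) on $\mathcal F_n$,*

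$$\Delta(\mathcal E_n,\mathcal W_n)\to0\quad\text{on the parameter set }\mathcal G\times\mathcal F_n .$$

Call a dominated experiment *separated* if its densities have the form $\ell_1(g;z)\,\ell_2(f;z)$, where $z$ is the observation. This is a global form of the orthogonality of scores on which adaptation rests. The experiment $\mathcal W_n$ is separated, with likelihood

$$\exp\Big\{n\widehat\tau\int g\,dZ-\frac{n\widehat\tau}2\int g^2\Big\}\prod_{i=1}^nf(\varepsilon_i).$$

**Theorem 2** *Assume Conditions 1–3, with $\beta>0$, $\beta(s-1)<3/4$ and $\Lambda$ larger than a constant depending on $s$. Then every sequence of separated experiments $\mathcal S_n$ on $\mathcal G\times\mathcal F$ satisfies*

$$\liminf_{n\to\infty}\Delta(\mathcal E_n,\mathcal S_n)>0 .$$

We do not settle the boundary $\beta(s-1)=3/4$. The restriction $\beta>1/2$ in Theorem 1 is familiar from the case of normal errors (Brown and Zhang, 1998).

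The last theorem drops Condition 3 and keeps one direction of the comparison. For an arbitrary error distribution $F$, let $\tau(F)=\int\dot f^2/f$ if $F$ has an absolutely continuous density $f$, and let $\tau(F)=\infty$ otherwise.

**Theorem 3** *Assume Conditions 1 and 2, with $\beta>1/2$. There is a randomized transformation of the data into a number $T_n>0$ and a path $\widehat Z$, depending only on $n$ and $\mathcal G$, with the following property. For every fixed distribution $F$ on the real line, uniformly in $g\in\mathcal G$,*

$$\big\|\mathcal L(T_n,\widehat Z)-\mathcal L(T_n,Z[nT_n])\big\|_{TV}\to0,\qquad T_n\to\tau(F)\in(0,\infty]\ \text{ in probability}.$$

## 4 Applications to optimal curve estimation

Consider any sequence of decision problems about $g$, with losses taking values in $[0,1]$. The loss may concern the value of $g$ at a point, a global norm, a test or a confidence band, and may change with $n$. Let $R_n^*(f)$ be the minimax risk over $\mathcal G$ in model (1.1) when $f$ is known.

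**Corollary 1** *Assume Conditions 1–3, with $\beta>1/2$ and $\beta(s-1)>3/4$.*

*(a) There is a rule, not depending on $f$, whose maximal risk over $\mathcal G$ is $R_n^*(f)+o(1)$, uniformly in $f\in\mathcal F$.*

*(b) For every statistic of the unobserved errors $\varepsilon_1,\dots,\varepsilon_n$, some randomized statistic of the data has the same distribution up to $o(1)$ in total variation, uniformly on $\mathcal G\times\mathcal F$.*

Part (a) gives the optimality sought in MLCE for every bounded criterion. Part (b) says that ignorance of $g$ is equally harmless for inference about $f$.

**Corollary 2** *Assume Conditions 1 and 2, with $\beta>1/2$.*

*(a) Fix $t>0$. For every rule based on $Z[nt]$ there is one rule based on the data whose risk differs from it by $o(1)$, uniformly in $g\in\mathcal G$, for each fixed $F$ with $\tau(F)>t$.*

*(b) If $\tau(F)<\infty$ and $\phi\in L^2[0,1]$, then $n^{1/2}(\int\phi\,d\widehat Z-\int\phi g)\to N\{0,\int\phi^2/\tau(F)\}$ in distribution.*

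For $\int\phi=0$, the variance in (b) is the efficiency bound in Theorem 3 of MLCE for uniform design. It is attained here whenever the Fisher information is finite.

## 5 Examples

**Example 1.** Normal densities, logistic densities and finite normal mixtures satisfy Condition 3 for every $s$, with a suitable $\Lambda$. This includes the bimodal density simulated in MLCE. Once $s\ge5/2$, Theorem 1 holds for all $\beta>1/2$.

**Example 2.** For $\beta=2$, the smoothness used in MLCE, the threshold is $s=11/8$. For Lipschitz curves it is $s=7/4$.

**Example 3.** Laplace, Cauchy and uniform errors violate Condition 3, but Theorem 3 covers them. For the standard Laplace and Cauchy distributions, $T_n$ tends to $1$ and $1/2$. For the uniform errors simulated in MLCE, $T_n\to\infty$, so the data can asymptotically reproduce $Z[nt]$ for every fixed $t$.

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**, 647-671.

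Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.*, **30**, 688-707.

Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.*, **32**, 2074-2097.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, **24**, 2384-2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, **26**, 279-287.

Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Ann. Statist.*, **37**, 3204-3235.

Carter, A. V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. *Ann. Statist.*, **35**, 1644-1673.

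Efromovich, S. (2005). Estimation of the density of regression errors. *Ann. Statist.*, **33**, 2194-2227.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.*, **11**, 1-36.

Huber, P. J. (1981). Robust Statistics. Wiley, New York.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, **11**, 286-295.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, **32**, 111-131.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, **23**, 371-413.

Low, M. G. and Zhou, H. H. (2007). A complement to Le Cam's theorem. *Ann. Statist.*, **35**, 1146-1165.

Meister, A. and Reiß, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields*, **155**, 201-229.

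MLCE. Maximum likelihood curve estimation. Manuscript.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, **24**, 2399-2430.

Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)*, **3**, 4-49.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **1**, 187-195.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**, 267-284.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

## Appendix A: Conditions and Proofs of Theorems 1 to 3

Let $\|u\|_{t,J}$ be the Hölder norm of order $t$ on an interval $J$. It bounds the derivatives of orders $0,\dots,\lceil t\rceil-1$, and the Hölder constant of the last of them with exponent $t-\lceil t\rceil+1$.

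**Conditions:**

1. $X$ is uniform on $[0,1]$ and independent of $\varepsilon$.
2. $g\in\mathcal G=\{g:\|g\|_{\beta,[0,1]}\le L,\ \int g=0\}$, where $L>0$.
3. $f\in\mathcal F$, the set of positive densities such that, for all $y$,
$$f(y)\le\Lambda e^{-|y|/\Lambda},\qquad\|\log f\|_{s,[y-1,y+1]}\le\Lambda(1+|y|)^{\Lambda}.$$
Here $s>1$ and $\Lambda>0$ are fixed.

On $\mathcal F$, $\tau(f)$ is bounded above. It is also bounded away from zero, because $\tau(f)\operatorname{Var}(\varepsilon)\ge1$.

Throughout, $n$ is large, and $C,c$ are positive constants depending only on the classes. The letter $\lambda$ stands for a quantity $C(\log n)^C$ that may change from line to line. "With high probability" means with probability tending to one, uniformly in the parameters. Put $\delta=n^{-\beta/(2\beta+1)}$. Lemmas 1–4 assume $\beta>1/2$, so that $n\delta^4\le n^{-c}$.

Let $\mathcal I$ be the set of dyadic intervals of length at least $n^{-2}$, and put $d_I=|I|^{-1}\int\theta h_I$. Let $\Theta_n$ consist of the differences $\theta$ of two elements of $\mathcal G$ such that

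$$\|\theta\|_\infty\le\lambda\delta,\qquad\max_{I\in\mathcal I}|I|^{1/2}|d_I|\le\lambda n^{-1/2}. \tag{A.1}$$

For real $a$ define

$$q_{\theta,a}(x)=\prod_{I\in\mathcal I:\,x\in I}\frac{\exp\{a\,d_Ih_I(x)\}}{\cosh(a\,d_I)} .$$

This is a probability density, since each factor averages to one over the two halves of its interval. For $\theta\in\Theta_n$, the Haar sum $\theta_*=\sum_{I\in\mathcal I}d_Ih_I$ satisfies $\|\theta-\theta_*\|_\infty\le C/n$. Hence

$$\|\log q_{\theta,a}-a\theta\|_\infty\le\lambda\delta^2\qquad(\theta\in\Theta_n,\ |a|\le\lambda). \tag{A.2}$$

We use the following case of the theorem of Sakhanenko (1984). Let $S$ be a sum of at most $n$ independent centred variables, each bounded in absolute value by $A$. Then $S$ can be coupled with a centred normal variable $G$ of the same variance so that, for an absolute constant $c$,

$$E\exp(c|S-G|/A)\le1+n^{1/2}. \tag{A.3}$$

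**Lemma 1** *Let $m\le n$, let $a_1,\dots,a_m$ be known numbers with $|a_i|\le\lambda$, and let $v=\sum a_i^2>0$. On the parameter set $\Theta_n$, the experiment of independent $X_i$ with densities $q_{\theta,a_i}$ is at distance $o(1)$ from the experiment $dZ=\theta\,dx+v^{-1/2}dW$, uniformly in the $a_i$.*

**Proof of Lemma 1.** Replacing the drift $\theta$ by $\theta_*$ costs $v\|\theta-\theta_*\|_2^2/2\to0$ in Kullback–Leibler divergence. After this replacement, the Haar coefficients indexed by $\mathcal I$ are sufficient. So the second experiment amounts to independent $N(t_I,1)$ variables, where $t_I=d_I(v|I|)^{1/2}$.

We construct a base measure $P_0$. Let the $X_i$ be independent and uniform, and visit the intervals of $\mathcal I$ in order of decreasing length. On reaching $I$ we know which $X_i$ lie in $I$, and their signs $h_I(X_i)$ are independent and fair. Put

$$S_I=\sum a_ih_I(X_i),\qquad V_I=\sum a_i^21\{X_i\in I\}.$$

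Reveal these signs. Then draw a variable $N_I$, standard normal given the past, so that $(S_I,V_I^{1/2}N_I)$ satisfies (A.3) given the past. The $N_I$ are independent under $P_0$. Define

$$L_I=\exp\Big\{d_IS_I-\sum_{X_i\in I}\log\cosh(a_id_I)\Big\},\qquad L_I'=\exp(t_IN_I-t_I^2/2).$$

Both have conditional mean one. Let $P$ and $P'$ have densities $\prod L_I$ and $\prod L_I'$ with respect to $P_0$. The first density equals $\prod_iq_{\theta,a_i}(X_i)$, and the second depends only on the $N_I$. By sufficiency, $P$ and $P'$ represent the two experiments. It is therefore enough to show that $\|P-P'\|_{TV}\to0$.

Call $I$ *good* if

$$|V_I^{1/2}-(v|I|)^{1/2}|\le\lambda\{1+\delta(n|I|)^{1/2}\}.$$

This event is determined by the past. Under $P$, $V_I$ is a sum of independent terms in $[0,\lambda]$, and its mean is $v|I|\{1+O(\lambda\delta)\}$ by (A.2). Bernstein's inequality gives $|V_I^{1/2}-(EV_I)^{1/2}|\le\lambda$ with probability at least $1-n^{-3}$. There are at most $2n^2$ intervals, so all are good with high $P$-probability.

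Put $u_I=d_IV_I^{1/2}$ and $b_I=|d_I|\{1+\delta(n|I|)^{1/2}\}$. For a good $I$ we have $|u_I-t_I|\le\lambda b_I$, and $|t_I|+|u_I|\le\lambda$ by (A.1). In particular, the conditional second moments of $L_I$ and $L'_I$ under $P_0$ are at most $e^\lambda$. Since $|\log\cosh z-z^2/2|\le z^4$,

$$\log(L_I/L_I')=d_I(S_I-V_I^{1/2}N_I)+(u_I-t_I)N_I-\tfrac12(u_I^2-t_I^2)+O(\lambda d_I^2).$$

Outside an event of conditional $P_0$-probability $Cne^{-cx}$, we have $|S_I-V_I^{1/2}N_I|\le\lambda x$ and $|N_I|\le x$. Take $x$ to be a sufficiently large power of $\log n$. By the Cauchy–Schwarz inequality, the exceptional event then contributes at most $n^{-3}$ to the conditional mean of $L_I+L_I'$. Off that event, $|\log(L_I/L_I')|\le\lambda b_I$. Thus, for a good $I$,

$$E_0\big\{(\sqrt{L_I}-\sqrt{L_I'})^2\mid\text{past}\big\}\le e_I:=\lambda b_I^2+n^{-3}.$$

With $\gamma=\min(\beta,1)>1/2$ we have $|d_I|\le\min(\lambda\delta,C|I|^\gamma)$. Also $\sum d_I^2|I|\le\|\theta\|_2^2$. Therefore

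$$\sum_Ie_I\le\lambda\delta^{2-1/\gamma}+\lambda n\delta^4+2/n\to0 .$$

Let $P''$ use the factor $L_I'$ at good intervals and $L_I$ at the others. By successive conditioning, the Hellinger affinity of $P$ and $P''$ is at least $1-\sum e_I$. So $\|P-P''\|_{TV}\to0$, and all intervals are good with high $P''$-probability. On that event $P''$ and $P'$ coincide. □

**Lemma 2** *From at least $n/\log n$ regression observations one can compute $\widehat g\in\mathcal G$ such that $g-\widehat g\in\Theta_n$ with high probability. This holds uniformly over $g\in\mathcal G$ and all error distributions with $|Ee^{\mathrm i\varepsilon/\log n}|\ge1/2$. The same can be done from $Z[v]$ when $v\ge n/\log n$.*

**Proof of Lemma 2.** Divide $[0,1]$ into $k\asymp n^{1/(2\beta+1)}$ equal dyadic cells. Let $\Pi$ be the orthogonal projection on piecewise polynomials of degree less than $\lceil\beta\rceil$, with kernel $\Pi(x,x')$. Put $\omega=1/\log n$ and

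$$U(x)=E(e^{\mathrm i\omega Y}\mid X=x)=e^{\mathrm i\omega g(x)}Ee^{\mathrm i\omega\varepsilon}.$$

Both $U$ and $1/U$ have bounded Hölder norms of order $\beta$. Let $\widehat U(x)$ be the sample mean of $\Pi(x,X_i)e^{\mathrm i\omega Y_i}$. Its expectation is $\Pi U$, and Bernstein's inequality gives $\|\widehat U-U\|_\infty\le\lambda\delta$ with high probability.

Let $\widetilde g(x)$ be $\omega^{-1}\operatorname{Arg}\{\widehat U(x)/\widehat U(0)\}$, centred to have integral zero. All the angles involved are small, so

$$\widetilde g-g=\text{constant}+\omega^{-1}\operatorname{Im}\{(\widehat U-U)/U\}+O(\lambda\delta^2).$$

This gives the first bound in (A.1) for $\widetilde g-g$. The second follows from the first when $|I|\le1/k$.

When $|I|>1/k$, the function $h_I$ is constant on each cell. Put $w_I=|I|^{-1/2}h_I/U$. Then

$$\int w_I(\Pi U-U)=\int(w_I-\Pi w_I)(\Pi U-U)=O(\delta^2)=O(n^{-1/2}).$$

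Moreover, $\int w_I(\widehat U-\Pi U)$ is a centred average of terms with bounded variance and size $O(k^{1/2})$. With high probability it is at most $\lambda n^{-1/2}$ in modulus for all these $I$. Hence $\widetilde g-g$ satisfies (A.1).

The same is true of $\widetilde g(x)=\int\Pi(x,x')\,dZ(x')$, whose Haar coefficients for $|I|>1/k$ are unbiased and normal with variance $1/v$. In either case, take a finite $n^{-1}$-net of $\mathcal G$ for the supremum norm. Let $\widehat g$ be its nearest point to $\widetilde g$ in the norm $\|\theta\|_\infty/\delta+n^{1/2}\max_I|I|^{1/2}|d_I|$. □

Put $r_n=n^{-(s-1)/(2s+1)}+\delta^{\min(s-1,1)}$. Under the assumptions of Theorem 1,

$$n\delta^2r_n^2\le n^{-c}. \tag{A.4}$$

**Lemma 3** *Let $f\in\mathcal F$ and $\|\theta\|_\infty\le\lambda\delta$. From at least $n/5$ independent copies of $\varepsilon+\theta(X)$ one can compute a function $\widehat\psi$, with values in $n^{-1}\mathbb Z\cap[-\lambda,\lambda]$, such that $E\int(\widehat\psi-\psi)^2f\le\lambda r_n^2$.*

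**Proof of Lemma 3.** Let $\widehat f$ be the kernel estimate with bandwidth $\hbar=n^{-1/(2s+1)}$ and a smooth kernel on $[-1,1]$ of order at least $\lceil s\rceil$. Let $|y|\le\log^2n$, and let $J$ be the interval of radius $\hbar+\|\theta\|_\infty$ about $y$. Condition 3 gives $f\le2f(y)$ on $J$ and $\|f\|_{s,J}\le\lambda f(y)$. So, for $j=0,1$, the derivative $\widehat f^{(j)}(y)$ has bias at most $\lambda r_nf(y)$ and variance at most $Cf(y)/(n\hbar^3)\le Cr_n^2f(y)$.

Let $A\le\lambda$ be the bound for $|\psi|$ on this range given by Condition 3. Let $\widehat\psi$ be $-\widehat f^{(1)}/\widehat f$ truncated to $[-A,A]$, with value zero where $\widehat f=0$. Treating separately the cases $|\widehat f-f|\le f/2$ and $|\widehat f-f|>f/2$, we find

$$|\widehat\psi-\psi|\le4\{|\widehat f^{(1)}-\dot f|+A|\widehat f-f|\}/f .$$

Integration gives the bound on $|y|\le\log^2n$. Elsewhere set $\widehat\psi=0$, which contributes at most $n^{-2}$. Rounding to $n^{-1}\mathbb Z$ does not affect the bound. □

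**Lemma 4** *Let $v,v'>0$ and $\widetilde g$ be functions of data $D$, and suppose that $(\sqrt v-\sqrt{v'})\|\widetilde g-g\|_2\to0$ in probability, uniformly. Then $(D,Z[v])$ and $(D,Z[v'])$ are asymptotically equivalent.*

**Proof of Lemma 4.** Map $dZ$ to $\widetilde g\,dx+(v/v')^{1/2}(dZ-\widetilde g\,dx)$. Given $D$, the Kullback–Leibler divergence between the result and $Z[v']$ is $(\sqrt v-\sqrt{v'})^2\|\widetilde g-g\|_2^2/2$. The other direction is symmetric. □

**Proof of Theorem 1.** Given about $n/2$ or more true errors, compute $\widehat\psi$ from half of them. Let $\widetilde\tau$ be $1/n$ plus the average of $\widehat\psi^2$ over the other half. Lemma 3 gives $\widetilde\tau-\tau(f)=O_p(\lambda r_n)$, so (2.2) holds by (A.4).

Let $m$ be $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, and let $\widetilde{\mathcal W}_m$ be experiment (2.1) with size $m$ and estimator $\widetilde\tau$. We claim that, if $\mathcal A$ is either $\mathcal E_{n-m}$ or $\widetilde{\mathcal W}_{n-m}$, then

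$$\Delta(\mathcal A\otimes\mathcal E_m,\ \mathcal A\otimes\widetilde{\mathcal W}_m)\to0. \tag{A.5}$$

Compute $\widehat g$ and $\widehat\psi$ from $\mathcal A$ by Lemmas 2 and 3. If $\mathcal A$ is a regression sample, use one half for $\widehat g$ and the residuals of the other half for $\widehat\psi$. With high probability, $\theta=g-\widehat g\in\Theta_n$ and $\int(\widehat\psi-\psi)^2f\le\lambda r_n^2$. Condition on such an outcome.

The data of $\mathcal E_m$ are equivalent to the pairs $(X_i,R_i)$, which have density $f\{r-\theta(x)\}$. For $|r|\le\log^2n$,

$$\log\frac{f\{r-\theta(x)\}}{f(r)}=\theta(x)\psi(r)+O(\lambda\delta^{\min(s,2)}).$$

Compare this with (A.2). Both logarithms are bounded on this range, and the remaining $r$ have probability at most $n^{-2}$. So the squared Hellinger distance between $f\{r-\theta(x)\}$ and the density

$$f(r)\,q_{\theta,\widehat\psi(r)}(x) \tag{A.6}$$

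is at most $\lambda\delta^2r_n^2+2n^{-2}$, which is $o(1/n)$ by (A.4). We may therefore assume that the pairs have density (A.6).

Now the $R_i$ are i.i.d. with density $f$ and independent of $\mathcal A$. Given the $R_i$, the $X_i$ form the experiment of Lemma 1 with $a_i=\widehat\psi(R_i)$. The kernels of that lemma depend only on $(a_i)$, which has finitely many possible values. Applying them in either direction, and adding or subtracting $\widehat g$, we may replace the $X_i$ by $Z[v]$, where $v=\sum\widehat\psi(R_i)^2$.

Both $v/m$ and $\widetilde\tau(R_1,\dots,R_m)$ equal $\tau(f)+O_p(\lambda r_n)$. In particular, $v>0$ with high probability. By (A.4) and Lemma 4 with pilot $\widehat g$, we may replace $v$ by $m\widetilde\tau$. This proves (A.5).

Let $m_1+m_2=n$ be the sizes of the two halves. Two applications of (A.5) show that $\mathcal E_n$ is asymptotically equivalent to $\widetilde{\mathcal W}_{m_1}\otimes\widetilde{\mathcal W}_{m_2}$. This experiment consists of $n$ errors and two conditionally independent paths, $Z[m_1\widetilde\tau_1]$ and $Z[m_2\widetilde\tau_2]$.

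The projection estimate $\int\Pi(\cdot,x')\,dZ(x')$ from either path has $L^2$ error $O_p(\delta)$. Since $n^{1/2}\delta=n^{1/(4\beta+2)}$, condition (2.2) and Lemma 4 let us replace the first path by $Z[m_1\widehat\tau]$, using the second for the pilot. We then replace the second by $Z[m_2\widehat\tau]$ in the same way. The errors and the average of the two paths, with weights $m_j/n$, are sufficient. They form $\mathcal W_n$. □

**Proof of Theorem 2.** We put independent priors on $g$ and $f$, and find a statistic that detects dependence between the two estimation errors. A separated experiment could imitate this dependence only by displacing both estimates from the posterior means. We show that the displacement allowed by equivalence is too small. The notation introduced below is local to this proof, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Euclidean, Frobenius and operator norms.

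*The prior.* Let $b\ne0$ be smooth, with compact support in $(0,1)$ and $b(1-t)=-b(t)$. Let $f_0$ be a smooth positive density with normal tails, equal to a constant $p_0$ on $[-1,2]$. Put

$$k_1=\lfloor n^{1/(2\beta+1)}\rfloor,\qquad k_2=\lceil(n\log^4n/k_1)^{1/3}\rceil,\qquad\kappa=k_1k_2^3/n\sim\log^4n,$$

and $\alpha_1=c_0(k_1/n)^{1/2}$, $\alpha_2=(k_2/n)^{1/2}$. For independent uniform vectors $\sigma\in\{\pm1\}^{k_1}$ and $\rho\in\{\pm1\}^{k_2}$, set

$$g_\sigma(x)=\alpha_1\sum_j\sigma_jb(k_1x-j+1),\qquad f_\rho(y)=f_0(y)+p_0\alpha_2\sum_l\rho_lb(k_2y-l+1).$$

For small $c_0$, $g_\sigma\in\mathcal G$. The assumption $\beta(s-1)<3/4$ gives $\alpha_2k_2^s\to0$, so $f_\rho\in\mathcal F$ for large $\Lambda$. Note that $\alpha_1k_2\to0$ and $(\alpha_1\alpha_2k_2)^2\asymp\kappa/n$.

Let $D$ be the regression sample. Call an observation *inner* if $Y_i\in[0,1]$, and *outer* otherwise. Since $\alpha_1k_2\to0$, the shifted bumps of $f_\rho$ stay in their own bins of length $1/k_2$. Hence an observation is inner with probability $p_0$, whatever $X_i$, $\sigma$ and $\rho$ are.

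We repeatedly use the following consequence of Chebyshev's inequality. Suppose that, given a $\sigma$-field, the vector $e$ has independent centred coordinates bounded by $2$. If the vector $x$ and the matrix $H$ are measurable for that $\sigma$-field, and $H$ has zero diagonal, then

$$e^\top x=O_p(1)\|x\|,\qquad e^\top He=O_p(1)\|H\|_F . \tag{A.7}$$

*(i) Posterior means.* Let $\bar\sigma=E(\sigma\mid D,\rho)$ and $\bar\rho=E(\rho\mid D,\sigma)$. The coordinates of $\sigma$ are independent given $(D,\rho)$, and those of $\rho$ are independent given $(D,\sigma)$, because the bumps have disjoint supports.

Let $Q$ be the model with the same prior and with observation density $f_0\{y-g_\sigma(x)\}+(f_\rho-f_0)(y)$. This density equals $f_\rho(y)$ for inner observations and the true density $f_0\{y-g_\sigma(x)\}$ for outer ones. Under $Q$ all coordinates are independent given $D$. Denote the $Q$-posterior means by $\widehat\sigma(D)$ and $\widehat\rho(D)$. The first depends only on the outer observations, and the second only on the inner $Y_i$.

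The two observation densities differ by $O(\alpha_1\alpha_2k_2)$, and only where both exceed $p_0/2$. So the Kullback–Leibler divergence of the true law of $(\sigma,\rho,D)$ from $Q$ is $O(\kappa)$. The chain rule and Pinsker's inequality, applied to each coordinate, give

$$E\|\bar\sigma-\widehat\sigma\|^2+E\|\bar\rho-\widehat\rho\|^2\le C\kappa. \tag{A.8}$$

All further probabilities refer to the true model. In it, $\widehat\sigma$ is the conditional mean of $\sigma$ given the outer observations. Their counts in the $k_1$ cells are coordinates of a multinomial vector independent of $\sigma$. Given these counts, the variables $(\sigma_j-\widehat\sigma_j)^2$ are independent and bounded, and each has a conditional mean that is nonincreasing in its own count. Nonincreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Hence $\operatorname{Var}\|\sigma-\widehat\sigma\|^2\le Ck_1$. Since $\bar\rho$ is the conditional mean of $\rho$ given the true errors, the same argument with their bin counts gives $\operatorname{Var}\|\rho-\bar\rho\|^2\le Ck_2$.

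Let $A_1=E\|\sigma-\widehat\sigma\|^2$ and $A_2=E\|\rho-\bar\rho\|^2$. Changing one sign changes the observation density by $O(1/n)$ in squared Hellinger distance. The two-point bound therefore gives $A_1\ge ck_1$ and $A_2\ge ck_2$. Write $u=\sigma-\widehat\sigma(D)$ and $w=\rho-\widehat\rho(D)$. The variance bounds, (A.7) and (A.8) yield

$$\|u\|^2,\ \|\sigma-\bar\sigma\|^2=A_1+O_p(k_1^{1/2}),\qquad\|w\|^2,\ \|\rho-\bar\rho\|^2=A_2+O_p(k_2^{1/2}). \tag{A.9}$$

*(ii) The interaction.* Define

$$\xi_i=k_1^{1/2}\{b(k_1X_i-j+1)\}_j,\qquad\eta_i=-k_2^{1/2}\{\dot b(k_2Y_i-l+1)\}_l,\qquad M=n^{-1/2}\sum_i\xi_i\eta_i^\top .$$

Only inner observations contribute to $M$. The function $G(z)=\int\dot b(t)b(t-z)\,dt$ is odd, with $\dot G(0)=-\int\dot b^2$. Direct integration gives

$$E(M_{jl}\mid\sigma,\rho)=-\Big(\frac n{k_1k_2}\Big)^{1/2}p_0\alpha_2\rho_l\int b(t)\,G\{\alpha_1k_2\sigma_jb(t)\}\,dt=\mu\,\sigma_j\rho_l,$$

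where $\mu>0$ and $\mu^2\asymp\kappa/(k_1k_2)$. Each entry has bounded variance and summands of size $o(1)$. By Bernstein's inequality, with high probability,

$$\max_{j,l}|M_{jl}|\le\log n. \tag{A.10}$$

Let $\mathcal C$ be generated by $\sigma$, $\rho$, all the $Y_i$ and the outer $X_i$. Both $u$ and $w$ are $\mathcal C$-measurable. Given $\mathcal C$, the inner $X_i$ are independent, with densities proportional to $f_\rho\{Y_i-g_\sigma(x)\}$ and bounded by $2$. The antisymmetry of $b$ gives, for inner $i$,

$$E(\xi_i\mid\mathcal C)=k_1^{-1/2}\nu(Y_i)\,\sigma,\qquad\nu(y)=\frac{\int_0^1b(t)f_\rho\{y-\alpha_1b(t)\}\,dt}{\int_0^1f_\rho\{y-\alpha_1b(t)\}\,dt}.$$

Since $\int b=0$, we have $\nu^2\le C\kappa/n$ on $[0,1]$. Thus $E(M\mid\mathcal C)=\sigma h^\top$, where $h=(nk_1)^{-1/2}\sum\nu(Y_i)\eta_i$. Given $(\sigma,\rho)$, $h$ is a sum of i.i.d. terms and has mean $\mu\rho$. Therefore

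$$E\|h-\mu\rho\|^2\le C\kappa k_2/(nk_1)=o(\mu^2k_2). \tag{A.11}$$

Given $\mathcal C$, the variable $u^\top Mw$ has mean $(u^\top\sigma)(h^\top w)$ and variance at most $Ck_1k_2$. Also $u^\top\sigma=\sum|u_j|\ge\|u\|^2/2$, and likewise $\rho^\top w\ge\|w\|^2/2$. By (A.9) and (A.11), with high probability,

$$u^\top Mw\ge c\,(k_1k_2)^{1/2}\log^2n. \tag{A.12}$$

*(iii) Quadratic forms.* Let $H_1$ and $H_2$ be $MM^\top$ and $M^\top M$ with their diagonals set to zero. We show that

$$|u^\top H_1u|+\|H_1\|_F=O_p(k_1k_2^{1/2}),\qquad|w^\top H_2w|+\|H_2\|_F=O_p(k_2k_1^{1/2}). \tag{A.13}$$

Regard $M$ as the vector $\sum\zeta_i$, where $\zeta_i=n^{-1/2}\xi_i\otimes\eta_i$ has at most one nonzero coordinate. Put $\bar\zeta_i=E(\zeta_i\mid\mathcal C)$, $\bar\zeta=\sum\bar\zeta_i$ and $\zeta_i'=\zeta_i-\bar\zeta_i$. With high probability, every bin contains at most $Cn/k_2$ of the $Y_i$. By this and (A.11), on a $\mathcal C$-measurable event of high probability,

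$$\Big\|\sum E(\zeta_i\zeta_i^\top\mid\mathcal C)\Big\|_{op}\le C,\qquad\|\bar\zeta\|^2\le C\kappa,\qquad\sum\|\bar\zeta_i\|^2\le C\kappa k_2/n\le1 .$$

Let $\Gamma$ be symmetric and $\mathcal C$-measurable, with zero diagonal. Then $\zeta_i^\top\Gamma\zeta_i=0$, so

$$\Big(\sum\zeta_i\Big)^\top\Gamma\Big(\sum\zeta_i\Big)=\sum_{i\ne i'}\zeta_i'^\top\Gamma\zeta'_{i'}+2\sum_i\zeta_i'^\top\Gamma(\bar\zeta-\bar\zeta_i)+\sum_{i\ne i'}\bar\zeta_i^\top\Gamma\bar\zeta_{i'} .$$

On the event above, the conditional second moments of these three terms are at most $C\|\Gamma\|_F^2$, $C\kappa\|\Gamma\|_{op}^2$ and $C\kappa^2\|\Gamma\|_{op}^2$.

Take $\Gamma=A\otimes\mathrm{Id}_{k_2}$, where $A$ is symmetric and $\mathcal C$-measurable with zero diagonal. Since $\kappa^2\le k_2$, we obtain $E\{(\operatorname{tr}AH_1)^2\mid\mathcal C\}\le Ck_2\|A\|_F^2$. Apply this to $uu^\top$ with its diagonal removed, and to each matrix $A$ with a single symmetric pair of nonzero entries. This proves the first half of (A.13). The choice $\Gamma=\mathrm{Id}_{k_1}\otimes A$ proves the second.

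*(iv) The contradiction.* Suppose that $\Delta(\mathcal E_n,\mathcal S_n)\to0$ along a subsequence, with $\mathcal S_n$ separated. Use the two kernels to draw $z$ from $D$, and then a sample $D^\circ$ from $z$. Let $(\sigma^*,\rho^*,D^*)$ be a copy of $(\sigma,\rho,D)$ drawn from its conditional law given $z$, and conditionally independent of everything else.

In $\mathcal S_n$, $\sigma$ and $\rho$ are independent given the observation. If two joint laws are within $\epsilon$ in total variation, their conditional laws given $z$ are within $2\epsilon$ on average. So the law of $(\sigma,\rho^*,z)$ is within $o(1)$ of the joint law of the signs and the observation in $\mathcal S_n$. It follows that

$$\|\mathcal L(\sigma,\rho^*,D^\circ)-\mathcal L(\sigma,\rho,D)\|_{TV}\to0 .$$

From now on compute $u$, $w$, $M$, $H_1$ and $H_2$ from $(\sigma,\rho^*,D^\circ)$. The statements about them in (A.9), (A.10), (A.12) and (A.13) remain true.

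Write $u=e+x$ and $w=e^*+x^*$, where

$$e=\sigma-\bar\sigma(D,\rho),\qquad e^*=\rho^*-\bar\rho(D^*,\sigma^*).$$

Condition on $(D,\rho,D^*,\sigma^*,z,D^\circ)$. Then $x$, $x^*$ and $M$ are fixed. Because the kernels do not use the parameters, the coordinates of $e$ and $e^*$ are all independent and centred. Comparing $\|e+x\|^2$ with $\|e\|^2$ by (A.9) and (A.7), and doing the same for $e^*$, we get

$$\|x\|^2=O_p(k_1^{1/2}),\qquad\|x^*\|^2=O_p(k_2^{1/2}). \tag{A.14}$$

The remaining argument is symmetric in the two indices, so suppose that $k_1\ge k_2$ along the subsequence. Put $B=k_1k_2^{1/2}\log^2n$. By (A.10), with high probability the diagonal entries of $MM^\top$ are at most $d=k_2\log^2n$. Hence

$$\|M\|_{op}^2\le\|H_1\|_F+d=O_p(B),\qquad d(\|x\|+\|x\|^2)=O_p(B).$$

By (A.7) and (A.13),

$$x^\top H_1x=u^\top H_1u-2e^\top H_1x-e^\top H_1e=O_p(1)(B+\|H_1x\|).$$

Furthermore, $\|H_1x\|\le\|M\|_{op}\|M^\top x\|+d\|x\|$ and $\|M^\top x\|^2\le x^\top H_1x+d\|x\|^2$. Combining these bounds gives $\|M^\top x\|^2=O_p(1)(B+B^{1/2}\|M^\top x\|)$, so that $\|M^\top x\|^2=O_p(B)$.

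Finally, by Chebyshev's inequality, (A.10) and (A.14),

$$u^\top Mw=x^\top Mx^*+O_p(1)\big(\|M\|_F+\|Mx^*\|+\|M^\top x\|\big)=O_p(B^{1/2}k_2^{1/4})=O_p\{(k_1k_2)^{1/2}\log n\}.$$

This contradicts (A.12). □

**Proof of Theorem 3.** We replace each residual by a random label whose distribution depends smoothly on the shift.

Let $b$ be the centred cubic B-spline, and put $\omega=1/\log n$. Let $b_j(y)=b(y/\omega-j)$ for $|j|\le\omega^{-2}$, and add one further label with function $1-\sum b_j$. With $K$ labels in all, set $\pi_j=(1-\omega)b_j+\omega/K$. The $\pi_j$ sum to one, are at least $1/\lambda$, and have two derivatives bounded by $\lambda$. Put

$$p_j(t)=E\pi_j(\varepsilon+t),\qquad\tau_n=\sum_j\dot p_j(0)^2/p_j(0).$$

We first show that $\tau_n\to\tau(F)$. By Huber (1981, Section 4.4), $\tau(F)$ is the supremum of $\{E\dot\chi(\varepsilon)\}^2/E\chi^2(\varepsilon)$ over continuously differentiable $\chi$ with compact support and $E\chi^2(\varepsilon)>0$. For such a $\chi$, put $\chi_j=\chi(j\omega)$, with value zero at the extra label. The spline $\sum\chi_jb_j$ and its derivative converge uniformly to $\chi$ and $\dot\chi$, and the same holds for $\chi^2$. So

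$$\sum\chi_j\dot p_j(0)\to E\dot\chi(\varepsilon),\qquad\sum\chi_j^2p_j(0)\to E\chi^2(\varepsilon).$$

The Cauchy–Schwarz inequality gives $\liminf\tau_n\ge\tau(F)$. Conversely, if $\tau(F)<\infty$, then $\dot p_j(0)^2=(E\pi_j\psi)^2\le p_j(0)E\pi_j\psi^2$, so $\tau_n\le\tau(F)$.

Compute $\widehat g$ from $\lceil n/\log n\rceil$ observations. For fixed $F$, Lemma 2 applies once $n$ is large, so $\theta=g-\widehat g\in\Theta_n$ with high probability. On the next $\lceil n/\log n\rceil$ residuals, let $\widehat a_j$ be the ratio of the averages of $\dot\pi_j$ and $\pi_j$, rounded to $n^{-1}\mathbb Z$. Then $|\widehat a_j|\le\lambda$. By the derivative bounds and Hoeffding's inequality, with high probability,

$$\max_j|\widehat a_j-\dot p_j(0)/p_j(0)|\le\lambda\delta .$$

Condition on pilots with these properties. For each remaining observation, draw a label $J_i$ with probabilities $\pi_j(R_i)$. The pair $(X_i,J_i)$ has density $p_j\{\theta(x)\}$. By Taylor's formula and (A.2), its logarithm is within $\lambda\delta^2$ of that of the density

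$$p_j(0)\,q_{\theta,\widehat a_j}(x).$$

Since $\lambda n\delta^4\to0$, we may use the latter density at a cost $o(1)$ in total variation. Given the labels, apply Lemma 1 with weights $\widehat a_{J_i}$, and add $\widehat g$. This produces a path $\widehat Z$ whose conditional law is within $o(1)$ of that of $Z[nT_n]$, where

$$T_n=n^{-1}\sum_i\widehat a_{J_i}^2=\{1+o(1)\}\tau_n+o_p(1).$$

Thus $T_n\to\tau(F)$ in probability. The event that this sum is zero has vanishing probability, and on it we report $T_n=1$ and the zero path. □

## Appendix B: Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $R_n(t)$ be the minimax risk over $\mathcal G$ based on $Z[nt]$. Take any $f_n\in\mathcal F$, and any numbers $t_n>0$ with $n^{1/(4\beta+2)}\{t_n-\tau(f_n)\}\to0$. Apply Theorem 1 with $\mathcal F_n=\{f_n\}$ and $\widehat\tau=t_n$. The errors in $\mathcal W_n$ are then ancillary and independent of the path, so $R_n^*(f_n)=R_n(t_n)+o(1)$.

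As these sequences are arbitrary, the estimator $\widetilde\tau$ from the proof of Theorem 1 satisfies $E_fR_n(\widetilde\tau)=R_n^*(f)+o(1)$ uniformly on $\mathcal F$. It takes finitely many values. In $\mathcal W_n$ with this estimator, when $\widetilde\tau=t$, use a rule whose maximal risk for $Z[nt]$ is within $1/n$ of $R_n(t)$. The combined rule does not depend on $f$, and Theorem 1 transfers it to $\mathcal E_n$. This proves (a).

For (b), apply the given statistic to the errors produced by the kernel of Theorem 1. □

**Proof of Corollary 2.** With high probability $T_n>t$. On this event, add to $\widehat Z$ an independent Brownian motion with variance parameter $(nt)^{-1}-(nT_n)^{-1}$. By Theorem 3, the result is within $o(1)$ of $Z[nt]$ in total variation, which proves (a).

For (b), Theorem 3 shows that $(nT_n)^{1/2}(\int\phi\,d\widehat Z-\int\phi g)$ converges to $N(0,\int\phi^2)$, while $T_n\to\tau(F)$ in probability. □
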